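\documentclass[11pt,journal,draftcls,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\oX}{\overline{X}}
\newcommand{\uJ}{\underline{J}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}
\title{Multiplicative UCB Indexes Attain the Optimal Regret with Three Arms, but Not with Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Multiplicative Upper Confidence Bound (MUCB) index is the sample mean of an arm times a deterministic factor, which depends only on the arm, the time and the arm's number of pulls. We determine how much this form costs when the rewards are not exponential, so that the sample mean is no longer a sufficient statistic. The answer depends on the number of arms. With two arms, no choice of factors improves on the large deviation constant obtained by Agrawal in 1995. Among fading laws of known shape, only the gamma laws then admit an optimal index, and for log-normal rewards with unknown spread no index has logarithmic regret. With three or more arms the loss disappears. On any scale-invariant class of laws with finite moments and entropy, if some policy attains the Burnetas--Katehakis bound with finite constants, then a MUCB policy does. The same holds for the additive form of $UCB_1$ on translation-invariant classes.
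\end{abstract}

\section{Introduction}

A radio that must choose among several fading channels learns the quality of a channel only by using it, and each trial of a poor channel is a lost transmission. This is an instance of the multi-armed bandit (MAB) problem. Lai and Robbins \cite{LR}, and then Burnetas and Katehakis \cite{BK}, showed that the loss, or regret, of any uniformly good policy grows at least like $\ln t$. The constant is given by Kullback--Leibler divergences between reward distributions, and a policy that attains it is called \emph{efficient}.

The most widely used policies keep only a sample mean and a count for each arm, and combine them into an \emph{index}. Agrawal \cite{Agrawal} introduced a general family of such indexes. They are efficient in one-parameter exponential families. Elsewhere his constant is worse, because the divergence is replaced by the large deviation rate of the sample mean. Auer et al.\ \cite{Auer} simplified the index to a sample mean plus a bonus. For Rayleigh fading, Jouini and Moy \cite{JM} proposed a sample mean times a factor (MUCB), proved that its regret is logarithmic, and left open the comparison with optimal algorithms. For exponential rewards, kl-UCB \cite{Cappe} has this form and is efficient. Beyond one-parameter exponential families, the efficient policies that we know of use more than the sample mean: empirical variances \cite{CHK}, empirical distributions \cite{HT10,Cappe}, subsamples \cite{Chan} or e-processes \cite{Ramdas}. Policies that keep finitely many empirical moments come with weaker constants \cite{HT12}. Recently, Ramdas \cite{Ramdas} characterized the classes on which an unrestricted efficient policy exists.

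This paper asks whether the loss in Agrawal's constant is the true price of using sample means. We prove that for MUCB indexes it is so with two arms, and that \emph{with three or more arms there is no asymptotic price at all}. For example, with three Gaussian arms of unknown variances, a sample mean plus a deterministic bonus attains the optimal constant of \cite{CHK}, although the policy never computes a variance.

The reason is that the pull counts are a memory. By varying the factors over time, an index can measure individual rewards through the instant at which an arm is played. It can then record a conclusion in the counts, at the cost of a few pulls. With two arms this is useless, because the count of an arm is a monotone function of its partial sums. The parity of the count of a third arm breaks this monotonicity. The idea of storing information in one's own actions, with the help of a clock, goes back to Cover \cite{Cover}. Some access to time is necessary: indexes that are updated only when their arm is played cannot have optimal regret \cite{GK}. Our positive result is an existence theorem. Its factors are very irregular, and we do not propose them for practical horizons.

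Section~\ref{sec:mab} sets up the problem and Section~\ref{sec:mucb} defines the indexes. Section~\ref{sec:analysis} states the results and builds the efficient index, and Section~\ref{sec:conc} concludes. The remaining proofs are in the Appendix.

\section{Multi-Armed Bandits}
\label{sec:mab}

There are $K\ge2$ arms. The successive rewards $X_{k,1},X_{k,2},\dots$ of arm $k$ are i.i.d.\ with law $\theta_k$ and mean $\mu_k$, and the arms are independent. We write $S_k(n)=\sum_{i\le n}X_{k,i}$ and $\oX_k(n)=S_k(n)/n$. One arm is played at each time $t=0,1,\dots$, and $T_{k,t}$ counts the pulls of arm $k$ before time $t$. With $\mu^*=\max_k\mu_k$, the expected regret is
\[
\E[R_t]=\sum_k(\mu^*-\mu_k)\,\E[T_{k,t}].
\]
The player knows only that every $\theta_k$ belongs to a class $\cC$. Except in Theorem~\ref{thm:add}, we make the following assumption.

\begin{assumption}\label{ass}
The laws of $\cC$ are carried by $(0,\infty)$, have finite moments of all orders, and satisfy $\E|\ln X|<\infty$. If the law of $X$ is in $\cC$, so is the law of $cX$ for every $c>0$.
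\end{assumption}

We say that $\cC$ has \emph{deep fades} if $0$ is in the support of each of its laws. The Rayleigh, Rice, Nakagami, Weibull and log-normal models of received power satisfy Assumption~\ref{ass} and have deep fades.

Let $P_k$ be the law of $X_{k,1}/\mu^*$, and let $\rho_k=\mu_k/\mu^*$ be its mean. Let $\cC_+$ be the set of laws of $\cC$ with mean greater than $1$. Let $\overline{\cC}_+$ be its weak closure in the compact space of laws on $[-\infty,\infty]$. Define
\[
J(P)=\inf_{Q\in\cC_+}\KL(P,Q),\qquad \uJ(P)=\inf_{Q\in\overline{\cC}_+}\KL(P,Q).
\]
We use the conventions $1/0=\infty$ and $1/\infty=0$.

\begin{definition}[Consistency and efficiency]
A policy is \emph{consistent} if $\E[R_t]=o(t^\beta)$ for every $\beta>0$ and every problem in $\cC^K$. It is \emph{efficient} if, in addition, $\limsup_t\E[T_{k,t}]/\ln t\le1/J(P_k)$ for every problem and every suboptimal arm $k$.
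\end{definition}

Every consistent policy satisfies $\liminf_t\E[T_{k,t}]/\ln t\ge1/J(P_k)$ \cite{BK}; see \cite[Theorem~1]{Ramdas} for general classes. An efficient policy therefore has the smallest possible regret to first order.

\section{Multiplicative upper confidence bound algorithms}
\label{sec:mucb}

A \emph{MUCB policy} is given by deterministic factors $M_{k,t}(n)\in(0,\infty]$, for $t\ge K$ and $1\le n\le t$. It plays each arm once. At each time $t\ge K$ it then plays the arm with the largest index
\begin{equation}
B_{k,t}=\oX_k(T_{k,t})\,M_{k,t}(T_{k,t}).
\label{eq:index}
\end{equation}
Throughout the paper, ties go to the smallest label. This is the family of \cite{JM}, where the factors are also asked to increase with $t$. Our two-armed lower bound does not need that requirement, and our efficient policy meets it.

\begin{definition}[Conventional factors]
A MUCB policy is \emph{conventional} if its factors are at least $1$, are nondecreasing in $t$, and satisfy $\max_k\max_{t/2\le n\le t}M_{k,t}(n)\to1$.
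\end{definition}

The factors $1/(1-\sqrt{\alpha\ln(t)/n})_+$ studied in \cite{JM} are conventional. An \emph{additive} policy is defined like a MUCB policy, with the index $\oX_k(T_{k,t})+b_{k,t}(T_{k,t})$ and deterministic bonuses $b_{k,t}(n)$.

\section{Analysis of MUCB policies}
\label{sec:analysis}

\subsection{Consistency and efficiency of MUCB indexes}

For a law $Q$ of mean $1$ and $0<\rho<1$, put
\[
\Lambda_Q(\rho)=\sup_{\lambda\ge0}\left\{-\lambda\rho-\ln\E_Q[e^{-\lambda X}]\right\}>0,
\qquad
I(\rho)=\inf_{Q\in\cC:\ \E_Q[X]=1}\Lambda_Q(\rho).
\]
The function $I$ is nonincreasing, so it equals its right limit $I(\rho+)$ outside a countable set.

\begin{theorem}[Two arms, or conventional factors. Proof in \ref{app:two}]
\label{thm:two}
Let $\cC$ have deep fades. Consider a consistent MUCB policy, and suppose that $K=2$ or that the policy is conventional. Then, on every problem with a unique optimal arm, every suboptimal arm satisfies
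\[
\liminf_{t\to\infty}\frac{\E[T_{k,t}]}{\ln t}\ge\frac1{I(\rho_k)}.
\]
Conversely, for every $K$, some consistent conventional policy satisfies $\limsup_t\E[T_{k,t}]/\ln t\le1/I(\rho_k+)$ for every problem and every suboptimal arm.
\end{theorem}

The converse part is essentially Agrawal's result \cite{Agrawal}, and we reprove it only for completeness. Our main theorem shows that the lower bound fails as soon as there is a third arm.

\begin{theorem}[Three or more arms]
\label{thm:main}
Let $K\ge3$.
\begin{enumerate}
\item[(a)] For every class $\cC$, there is a consistent MUCB policy such that, for every problem and every suboptimal arm,
\[
\limsup_{t\to\infty}\frac{\E[T_{k,t}]}{\ln t}\le\frac1{\uJ(P_k)}.
\]
In particular, it is efficient if $\uJ=J$ on $\cC$.
\item[(b)] Suppose that the laws of $\cC$ have densities with finite differential entropy, and that $J(P)>0$ for every $P\in\cC$ of mean less than $1$. If there is an efficient policy of any kind, possibly randomized and using the whole history, then there is an efficient MUCB policy.
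\end{enumerate}
In both cases the factors can be taken finite, greater than $1$ and increasing in $t$.
\end{theorem}

\begin{corollary}[Fading laws. Proof in \ref{app:cor}]
\label{cor}
\mbox{}
\begin{enumerate}
\item[(a)] Let $F$ have mean $1$, let $F_c$ be its image under $x\mapsto cx$, and suppose that $\cC=\{F_c:c>0\}$ has deep fades. For $K=2$, an efficient MUCB policy exists if and only if $F$ is a gamma law. For $K\ge3$, one exists whenever $c\mapsto\KL(F,F_c)$ is continuous.
\item[(b)] Let $\cC$ be the class of all log-normal laws. For $K=2$, every consistent MUCB policy has $\E[R_t]/\ln t\to\infty$ whenever $\mu_1\ne\mu_2$. For $K\ge3$, some MUCB policy is efficient, and its regret is logarithmic on every problem.
\end{enumerate}
\end{corollary}

Gamma laws are the power distributions of Nakagami fading, which includes Rayleigh fading. The setting of \cite{JM} thus belongs to the only family of shapes for which the number of arms does not matter.

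\begin{theorem}[Additive indexes. Proof in \ref{app:add}]
\label{thm:add}
Let $\cC$ be a translation-invariant class of laws on $\R$ with finite moments of all orders. Let $P_k$ be the law of $X_{k,1}-\mu^*$, and replace the reference mean $1$ by $0$ in the definition of $\cC_+$ and in Theorem~\ref{thm:main}(b). Then parts (a) and (b) of Theorem~\ref{thm:main} hold with additive policies in place of MUCB policies. In particular, for $K\ge3$ Gaussian arms with unknown means and variances, one additive policy satisfies
\[
\lim_{t\to\infty}\frac{\E[T_{k,t}]}{\ln t}=\frac{2}{\ln\left(1+(\mu^*-\mu_k)^2/\sigma_k^2\right)}
\]
for every problem and every suboptimal arm.
\end{theorem}

The proof of Theorem~\ref{thm:main} uses four lemmas. Lemma~\ref{lem:score} provides a statistical test that tolerates small measurement errors. Lemmas~\ref{lem:rank} and~\ref{lem:step} show that an index can run a finite automaton on the individual rewards. Lemma~\ref{lem:anom} bounds the errors of the automaton that performs the test.

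\subsection{Construction of the efficient index}
\label{sec:construction}

From now on $K\ge3$. Put $J^\circ=\uJ$ in case (a) of Theorem~\ref{thm:main}, and $J^\circ=J$ in case (b).

\begin{lemma}[Scores. Proof in \ref{app:score}]
\label{lem:score}
There are integers $n_r$ and Lipschitz functions $\psi_r:\R^{n_r}\to[-r,r]$, $r\ge2$, such that, for i.i.d.\ arguments:
\begin{enumerate}
\item[(i)] for every $Q\in\cC_+$, $\E_Q[\exp(n_r\psi_r)]\le1$ for all large $r$;
\item[(ii)] for every $P\in\cC$ of mean less than $1$, $\liminf_r\E_P[\psi_r]\ge J^\circ(P)$.
\end{enumerate}
\end{lemma}

The variables $\exp(n_r\psi_r)$ are asymptotic e-values. The idea of extracting such variables from an efficient policy is due to Ramdas \cite{Ramdas}. We need a Lipschitz version that looks at one arm only.

\emph{Stages.} Stage $s$ occupies the times $t_s\le t<t_{s+1}$, where
\begin{gather*}
t_s=\lceil e^{s^4}\rceil,\qquad h_s=(s+1)^4-s^4+2,\qquad N_s=\lceil t_s^{1/8}\rceil,\\
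A=\lceil s^{11/4}\rceil,\qquad m=2A,\qquad \delta=1/s.
\end{gather*}
Note that $m=o(h_s)$ and $t_{s+1}e^{-h_s}\le t_s/2$. Let $r=r_s$ be the largest integer such that $r$, $n_r$ and the Lipschitz constant of $\psi_r$ in the maximum norm are all at most $\ln s$. Then $r_s\to\infty$. The stages start at a large $s_0$ that does not depend on the problem. During stage $s$, an arm is \emph{senior} if its current count is at least $N_s$, and \emph{junior} otherwise.

\emph{Ranks.} A \emph{ranked rule} gives arm $k$, at time $t$ and with count $n$, a deterministic rank $a_{k,t}(n)\in\N$ and weight $w_{k,t}(n)\in(0,\infty)$. Among the arms of highest rank, it plays the one with the largest product of weight and sample mean. Unless stated otherwise, ranks are $0$ and weights are $1$; this applies in particular before $t_{s_0}$. Let $E_s$ be the event that, for every $k$,
\begin{gather}
\exp(-t_{s+1}^3)\le X_{k,1}\le S_k(t_{s+1})\le\exp(t_{s+1}^3),\label{eq:E1}\\
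|\oX_k(n)-\mu_k|\le n^{-1/3}\quad\text{for all }n\ge N_s.\label{eq:E2}
\end{gather}

\begin{lemma}[Ranks. Proof in \ref{app:rank}]
\label{lem:rank}
On every problem, $\P(E_s^c)=O(t_{s+1}^{-3})$. For every ranked rule there are finite factors, greater than $1$ and increasing in $t$, whose MUCB policy obeys the ranked rule throughout stage $s$ on the event $E_s$, for every $s\ge s_0$.
\end{lemma}

It is therefore enough to describe a ranked rule. Each stage has three phases.
\begin{itemize}
\item \emph{Phase 1}, $t_s\le t<4t_s$. The rank is $Kn+k$. One of the most played arms is then played throughout, and we call it the \emph{leader} of the stage.
\item \emph{Phase 2}, $4t_s\le t<5t_s$. The other arms are tested against the leader, as described below.
\item \emph{Phase 3}, $5t_s\le t<t_{s+1}$. Senior arms have rank $1$, so the senior arm with the largest sample mean is played.
\end{itemize}

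\emph{Gates.} During Phase 2 the count of the leader is at least $3t_s$, and all other counts are at most $2t_s$. The count of an arm thus reveals whether it is the leader. Moreover, the count $n$ of the leader reveals the total count $D=t-n$ of the other arms.

A \emph{gate} $(\ell,k,U,V,z)$ consists of arms $\ell\ne k$, sets $U,V$ of integers, and a threshold $z\in[-\infty,\infty)$. It occupies one time step, with the following ranks and weights.
\begin{itemize}
\item An arm $i$ with count $n\ge3t_s$ has rank $3$, unless $i=\ell$ and $t-n\in V$. In that case its rank is $2$ if $z>0$, and $1$ if $z\le0$.
\item An arm $i$ with count $n<3t_s$ has rank $0$, unless $i=k$ and $n\in U$. In that case its rank is $2$ and, if $z>0$, its weight is $n/z$.
\end{itemize}
Write $T_k$ for the current count of arm $k$, and $Z=S_k(T_k)/\oX_\ell(T_\ell)$. The gate \emph{fires}, which means that the non-leader arm $k$ is played, if
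\[
\ell\text{ is the leader},\qquad T_k\in U,\qquad D\in V,\qquad Z>z.
\]
It may also fire if the first three conditions hold and $Z=z$. In all other cases the leader is played.

\emph{States and steps.} The run is \emph{at rest in state} $q\in\{0,\dots,m-1\}$ if all non-leader counts are even and $D\equiv2q\pmod{2m}$. A \emph{reset} on $(\ell,k)$ consists of the gates $(\ell,i,2\N+1,\N,-\infty)$ for $i\ne\ell$, followed by $2m$ copies of $(\ell,k,\N,\N\setminus2m\N,-\infty)$. If $\ell$ is the leader, it brings the run to rest in state $0$ with at most $K+2m$ non-leader pulls.

A \emph{step} on $(\ell,k)$ specifies a set of \emph{active} states. For each active state $q$ it specifies a length $1\le L\le s^{13/4}$, a number $e\in\{0,N_s\}$ of extra pulls, and an arbitrary map $f_q$ from $\R^L\cup\{\text{overflow}\}$ to the set of states. Put $G=\lceil\exp(s^{7/2}/L)\rceil$. The next lemma is the core of the construction, and the only place where a third arm is needed.

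\begin{lemma}[Steps. Proof in \ref{app:step}]
\label{lem:step}
If $s_0$ is large enough, every step is realized by a fixed sequence of at most $t_s^{3/4}$ gates with first entry $\ell$, in the following sense. Suppose that $\ell$ is the leader and that the sequence starts at rest in state $q$. If $q$ is not active or $k$ is senior, only the leader is played. Otherwise the step is \emph{executed}:
\begin{enumerate}
\item[(i)] Arm $k$ is played between $L+e$ and $L+e+2m+1$ times, one other non-leader arm is played twice, and all remaining pulls go to the leader. The run ends at rest in state $f_q(y)$, for some \emph{reading} $y$.
\item[(ii)] There is a \emph{block} $x_1,\dots,x_L$ of rewards drawn from arm $k$ during the step, divided by $\mu_\ell$. Given the history before the step, they are i.i.d.\ copies of $X_{k,1}/\mu_\ell$. On $E_s$, for $s$ large depending on the problem, either $y\in\R^L$ and $\max_i|y_i-x_i|\le4\delta$, or $y=\text{overflow}$ and $\max_i|x_i|\ge(G-4)\delta$.
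\end{enumerate}
\end{lemma}

\emph{The program.} We use the states $0,\dots,A$ as a counter. We label $r^2$ further states by the values $g\in\{1/r,2/r,\dots,r\}$, and one more state by ``cleared''. If $y\in\R^L$ and $n_r$ divides $L$, the \emph{score} of $y$ is the average of $\psi_r$ over the $L/n_r$ consecutive groups of $n_r$ coordinates. For each pair $\ell\ne k$ in turn, Phase 2 performs a reset and then the following steps, with $e=0$ except in the last one.
\begin{enumerate}
\item \emph{Pilot}, active in state $0$, with $L=n_r\lceil h_s/(rn_r)\rceil$. Round the score of $y$ down to a multiple of $1/r$, subtract $5/r$, and call the result $g$. Go to the state labelled $g$ if there is no overflow and $g>0$. Otherwise go to state $0$.
\item \emph{Test}, active in the states labelled $g$, with $L=n_r\lceil h_s/(gn_r)\rceil$. If there is no overflow and the score of $y$ is at least $g+1/r$, go to ``cleared''; we say that $k$ is \emph{cleared at rate $g$}. Otherwise go to state $0$.
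\item \emph{Audit}, repeated $A$ times, active in the states $0,\dots,A-1$, with $L=s^2$. Add one to the counter if there is no overflow and the $y_i$, clipped to $[-\ln s,\ln s]$, have average greater than $1$. Otherwise keep the state.
\item \emph{Promotion}, active in the counter states greater than $A/2$, with $L=1$ and $e=N_s$. Keep the state. If this step is executed, we say that $k$ is \emph{promoted}; it is then senior.
\end{enumerate}
For large $s_0$, the lengths are admissible, at most $m$ states are used, and there are fewer than $t_s$ gates in total. We fill the rest of Phase 2 with gates that never fire. A cheap test backed by a costly but rarely used one is a familiar design, see for instance \cite{LS}.

Our policy is the MUCB policy that Lemma~\ref{lem:rank} associates with this ranked rule.

\subsection{Learning anomalies and efficiency of the index}

To analyze stage $s$, we use the auxiliary run that has the same rewards, follows the MUCB policy before $t_s$, and follows the ranked rule afterwards. On $E_s$ it coincides with the true run until $t_{s+1}$. All events concerning stage $s$ refer to this run.

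\begin{lemma}[Upper bounds on the anomalies. Proof in \ref{app:anom}]
\label{lem:anom}
Fix a problem. Let $\P_s$ denote probability given the history at time $t_s$, let $\ell$ be the leader of stage $s$, and let $k\ne\ell$. For all large $s$:
\begin{enumerate}
\item[(i)] if $\mu_k>\mu_\ell$, then $\P_s(E_s,\ k\text{ is junior at time }5t_s)\le e^{-h_s}+t_{s+1}^{-3}$;
\item[(ii)] if $\mu_k<\mu_\ell$, then $\P_s(E_s,\ k\text{ is promoted})\le t_{s+1}^{-3}$;
\item[(iii)] if $\mu_k<\mu_\ell=\mu^*$, $T_{k,t_s}\le N_s/2$, and $\kappa\in(0,J^\circ(P_k))$ is fixed, then
\[
\P_s(E_s,\ k\text{ is not cleared at a rate }g\ge\kappa)\le s^{-7}.
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Fix a problem, possibly with several optimal arms, and let $s$ be large. Let $p_s$ be the probability that the leader of stage $s$ is suboptimal. Let $W_s$ be the event that no optimal arm is senior at time $5t_s$, and put $p'_s=\P(W_s\cup E_s^c)$.

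Outside $W_s\cup E_s^c$, inequality \eqref{eq:E2} shows that Phase 3 plays only optimal arms. Each suboptimal arm then has at most $5t_s<t_{s+1}/K$ pulls at time $t_{s+1}$, so it is not the next leader. Hence $p_{s+1}\le p'_s$.

The leader is senior at time $5t_s$, so $W_s$ requires a suboptimal leader. Lemma~\ref{lem:anom}(i), applied to an optimal arm, and Lemma~\ref{lem:rank} give $p'_s\le p_se^{-h_s}+O(t_{s+1}^{-3})$. Therefore
\[
t_{s+1}p'_s\le\tfrac12\,t_sp'_{s-1}+O(t_{s+1}^{-2}),\qquad\text{and so}\qquad\sum_st_{s+1}p'_s<\infty.
\]

Call a stage \emph{ordinary} if $E_s$ holds, the leader is optimal and no suboptimal arm is promoted. On $W_s\cup E_s^c$ a stage has at most $t_{s+1}$ suboptimal pulls, and otherwise it has at most $4t_s$. By Lemma~\ref{lem:anom}(ii), the expected total number of suboptimal pulls outside ordinary stages is at most
\[
O(1)+\sum_s\left(t_{s+1}p'_s+4t_sp_s+4Kt_st_{s+1}^{-3}\right)<\infty.
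\]

Let $k$ be suboptimal. In an ordinary stage it is played only in Phase 2. The resets and the steps on other arms play it $O(m)$ times, and its own steps play it $O(s^6)$ times. Thus $\E[T_{k,t_s}]=O(s^7)$, and the policy is consistent. Markov's inequality also gives $\P(T_{k,t_s}>N_s/2)=o(s^{-7})$.

Now fix $0<\kappa<J^\circ(P_k)$; if $J^\circ(P_k)=0$ there is nothing more to prove. If $k$ is cleared at a rate $g\ge\kappa$ in an ordinary stage, it is not audited, and it is played at most
\[
\frac{h_s}{r}+\frac{h_s}{\kappa}+2n_r+O(m)=\left(\frac1\kappa+o(1)\right)h_s
\]
times in that stage. By Lemma~\ref{lem:anom}(iii), the probability that stage $s$ is ordinary and this does not happen is $O(s^{-7})$, which contributes $o(1)$ expected pulls. Finally, $\sum_{i\le s}h_i\sim s^4\sim\ln t$ for $t_s\le t<t_{s+1}$. Hence $\limsup_t\E[T_{k,t}]/\ln t\le1/\kappa$, and we let $\kappa\uparrow J^\circ(P_k)$.
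\end{IEEEproof}

\section{Conclusion}
\label{sec:conc}

With two arms, or with conventional factors, the price of a multiplicative index is the gap between the Kullback--Leibler divergence and the large deviation rate of the sample mean. For a fading law of known shape, this gap vanishes only under Nakagami fading. With three or more arms and unrestricted factors, the form of the index has no first-order cost. Our construction becomes effective only at enormous horizons. We do not know how much of the gap can be closed at moderate horizons, or with factors that decrease with the number of pulls.

\section{Appendix}

\subsection{Large deviations inequalities}

Besides Hoeffding's inequality, we use three standard facts about i.i.d.\ samples with partial sums $S(n)$.
\begin{enumerate}
\item[(L1)] For a positive law $Q$ of mean $1$ and $0<x<1$, we have $\P(S(n)\le nx)\le e^{-n\Lambda_Q(x)}$ and $n^{-1}\ln\P(S(n)\le nx)\to-\Lambda_Q(x)$ \cite[Section~2.2]{DZ}. Also $\Lambda_Q(x)\le-\ln Q((0,x])$. If $0$ is in the support of $Q$, the convex function $\Lambda_Q$ is therefore finite, continuous and strictly decreasing on $(0,1)$.
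\item[(L2)] If all moments are finite and the mean is $\mu$, then $\E|S(n)/n-\mu|^p=O(n^{-p/2})$ for every $p\ge2$ (the Marcinkiewicz--Zygmund inequality).
\item[(L3)] Let $\mathcal B$ be a weakly closed convex set of laws on a compact metric space. The empirical law of $n$ samples from $Q$ lies in $\mathcal B$ with probability at most $\exp(-n\inf_{P\in\mathcal B}\KL(P,Q))$ \cite{Csiszar}.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:two}}
\label{app:two}

Let $k^*$ be the optimal arm. Fix $k\ne k^*$, a law $Q\in\cC$ of mean $1$, and $\gamma\in(0,1)$. Since $X_{k,1}>0$ and $\inf_n(S_k(n)-\gamma\mu_kn)>-\infty$ almost surely, there are $c>0$ and $n_0\ge1$ such that the event
\[
H=\{S_k(n)\ge b_n\text{ for all }n\ge1\},\qquad b_n=c+\gamma\mu_k(n-n_0)_+,
\]
has probability at least $\gamma$.

Define a second problem, marked with primes, on the same probability space. The arms other than $k$ keep their reward sequences. Arm $k$ receives a new independent sequence, whose law is $Q$ rescaled to have mean $\mu^*/\gamma$. Put
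\[
u=\left\lfloor\frac{\gamma\ln t}{\Lambda_Q(\gamma^5\rho_k)}\right\rfloor,\qquad H'=\{S'_k(n)\le\gamma^3b_n\text{ for all }n\le u\}.
\]
If $u$ real numbers have a nonpositive sum, one of their cyclic shifts has only nonpositive partial sums. We apply this to the $u$ rewards that follow the first $n_0$, each reduced by $\gamma^4\mu_k$. With (L1), this gives
\begin{equation}
\P(H')\ge\P\left(S'_k(n_0)\le\gamma^3c\right)\,\frac1u\,\P\left(S'_k(u)\le\gamma^4\mu_ku\right)=t^{-\gamma+o(1)}.
\label{eq:low}
\end{equation}
The first factor is a positive constant because of the deep fades. Arm $k$ is the only optimal arm of the second problem, so consistency and Markov's inequality give
\begin{equation}
\P(T'_{k,t}\le u)\le t^{-1+o(1)}.
\label{eq:cons}
\end{equation}
We claim that $\P(H,\ T_{k,2t}\le u)\to0$. The claim yields $\liminf_t\E[T_{k,t}]/\ln t\ge\gamma^2/\Lambda_Q(\gamma^5\rho_k)$. Letting $\gamma\uparrow1$ and optimizing over $Q$ then proves the lower bound.

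\emph{Two arms.} On $H\cap H'\cap\{T_{k,t}\le u\}$, we show by induction that $T'_{k,\tau}\le T_{k,\tau}$ for all $\tau\le t$. Counts move by at most one, so only the case $T'_{k,\tau}=T_{k,\tau}$ needs an argument. As $K=2$, the other arm then has the same count and the same index in both runs. The index of arm $k$ is no larger in the second run. So if the second run plays $k$, the first does too. By independence,
\[
\P(H,\ T_{k,t}\le u)\,\P(H')\le\P(T'_{k,t}\le u),
\]
and the claim follows from \eqref{eq:low} and \eqref{eq:cons}.

\emph{Conventional factors.} With probability tending to one, there are fewer than $t/2$ suboptimal pulls before time $2t$. Then $k^*$ is played at some time $\tau\in[t,2t)$ with a count of at least $\tau/2$. With probability tending to one, its index at that time is at most $\mu^*/\gamma$, and hence so is the index of $k$.

Suppose that the claim fails. As the factors are deterministic and nondecreasing in time, for infinitely many $t$ there is then an integer $n\le u$ with
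\[
M_{k,t}(n)\,b_n/n\le\mu^*/\gamma.
\]
In the second problem, on $H'$, the index of arm $k$ at count $n$ is thus at most $\gamma^2\mu^*$ at all times up to $t$. The event $\{\inf_i\oX_{k^*}(i)\ge\gamma\mu^*\}$ is independent of $H'$. It has positive probability, since it asks a random walk with positive drift to stay nonnegative. On this event the index of $k^*$ is always at least $\gamma\mu^*$. On both events together we get $T'_{k,t}\le n\le u$, so \eqref{eq:low} contradicts \eqref{eq:cons}.

\emph{The converse.} For $t\ge3$ let $f(t)=\ln t+4\ln\ln t$ and $M_{k,t}(n)=1/x_t(n)$, where
\[
x_t(n)=\sup\{x\in(0,1):nI(x)\ge f(t)\}\quad\text{if }n\le\ln^2t,\qquad x_t(n)=1\quad\text{otherwise},
\]
and $\sup\emptyset=0$. Take the factors equal to $1$ at $t=2$. This policy is conventional.

Let $k^*$ be an optimal arm, and fix $\gamma<1$ with $\rho_k<\gamma^3$. By (L1) and a union bound over the count of $k^*$,
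\[
\P(B_{k^*,t}<\gamma\mu^*)\le e^{-f(t)}\ln^2t+\sum_{n>\ln^2t}e^{-n\Lambda_{P_{k^*}}(\gamma)},
\]
which is summable in $t$. By (L2), the expected number of $n$ with $\oX_k(n)>\mu_k/\gamma$ is finite. Any other pull of $k$, at a time $3\le\tau<t$ and with count $n\ge1$, has $x_\tau(n)\le\rho_k/\gamma^2$. This forces $n\le\ln^2t$ and $nI(\rho_k/\gamma^3)<f(t)$. Hence
\[
\E[T_{k,t}]\le\min\left\{\ln^2t,\ f(t)/I(\rho_k/\gamma^3)\right\}+O(1),
\]
and we let $\gamma\uparrow1$.

\subsection{Proof of Corollary~\ref{cor}}
\label{app:cor}

(a) Here $I=\Lambda_F$ is continuous, and $J(F_\rho)=\inf_{x<\rho}\KL(F_x,F)$. By Theorem~\ref{thm:two}, an efficient two-armed MUCB policy exists if and only if $J(F_\rho)\le\Lambda_F(\rho)$ for all $\rho\in(0,1)$.

Let $F^\lambda(dx)\propto e^{-\lambda x}F(dx)$. Its mean $\rho(\lambda)$ decreases continuously from $1$ to $0$ as $\lambda$ runs over $[0,\infty)$, and $-\rho'(\lambda)$ is its variance. For $\rho=\rho(\lambda)$, direct computation gives
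\begin{equation}
\KL(F_\rho,F)=\KL(F_\rho,F^\lambda)+\Lambda_F(\rho).
\label{eq:tilt}
\end{equation}
If $F$ is a gamma law, then $F_\rho=F^\lambda$ for every $\lambda$, so $J(F_\rho)=\Lambda_F(\rho)$.

Conversely, suppose that $J(F_\rho)\le\Lambda_F(\rho)$ for every $\rho$. Since $\KL(F_x,F)\ge\Lambda_F(x)$ and $\Lambda_F$ is strictly decreasing, a minimizing sequence for $J(F_\rho)$ has $x\to\rho$. Lower semicontinuity gives $\KL(F_\rho,F)\le\Lambda_F(\rho)$, so $F_\rho=F^\lambda$ by \eqref{eq:tilt}. Let $v>0$ be the variance of $F$. Comparing variances gives $\rho'=-v\rho^2$, that is, $\rho(\lambda)=1/(1+v\lambda)$. Thus $\E_F[e^{-\lambda X}]=(1+v\lambda)^{-1/v}$, and $F$ is a gamma law.

For $K\ge3$, the closure of $\cC_+$ adds only $F$ and the point mass at $\infty$. The continuity assumption gives $\uJ=J$ on $\cC$, and Theorem~\ref{thm:main}(a) applies.

(b) If $\ln X$ is normal with mean $-\sigma^2/2$ and variance $\sigma^2$, then $\E[X]=1$ and $\P(X\le\rho)\to1$ as $\sigma\to\infty$. So $I\equiv0$ by (L1), and Theorem~\ref{thm:two} gives the first assertion.

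A weak limit of log-normal laws is either log-normal, in which case the parameters converge, or is carried by at most two points. Limits of the second kind are at infinite divergence from any $P\in\cC$. The divergence between log-normal laws is continuous in their parameters. Hence $\uJ=J$ on $\cC$. If $P\in\cC$ has mean less than $1$, it lies outside the compact set $\overline{\cC}_+$, so $\uJ(P)>0$. Theorem~\ref{thm:main}(a) gives the second assertion.

\subsection{Proof of Lemma~\ref{lem:score}}
\label{app:score}

\emph{Case (a).} We smooth the empirical divergence, in the spirit of \cite{ZG}. For two laws on $[-\infty,\infty]$, let $d$ be the $1$-Wasserstein distance between their images under $x\mapsto x/(1+|x|)$. It metrizes weak convergence and its balls are convex. The function $\uJ$ is lower semicontinuous, because $\KL$ is jointly so and $\overline{\cC}_+$ is compact. Therefore the $r$-Lipschitz functions
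\[
J_r(P)=\min\Big\{r,\ \inf_{P'}\big[\uJ(P')+r\,d(P,P')\big]\Big\}
\]
increase pointwise to $\uJ$. Cover the space of laws with finitely many, say $c_r$, closed balls of radius $r^{-2}$, and take $n_r\ge r(1+\ln c_r)$. Put $\psi_r(x)=J_r(\widehat P_x)-3/r$, where $\widehat P_x$ is the empirical law of $x\in\R^{n_r}$. This function is Lipschitz and takes values in $[-r,r]$.

Let $Q\in\cC_+$. On each ball, $\sup J_r\le\inf\KL(\cdot,Q)+2/r$. So (L3) gives
\[
\E_Q\big[\exp(n_rJ_r(\widehat P_x))\big]\le c_re^{2n_r/r}\le e^{3n_r/r},
\]
which is (i). For fixed $i$, the law of large numbers gives $\E_P[J_i(\widehat P_x)]\to J_i(P)$ as $r\to\infty$. Hence $\liminf_r\E_P[\psi_r]\ge J_i(P)$ for every $i$, which is (ii).

\emph{Case (b).} Fix an efficient policy, and give arms $2,\dots,K$ a fixed law of $\cC$ with mean $1$. Let $n=n_r=r^2$ and $\mathcal R_r=\{i/j:1\le i,j\le r\}$. For $a\in\mathcal R_r$, let $t=\lceil\exp(an+\sqrt{an})\rceil$. Let $\varphi_{r,a}(x)$ be the probability that $T_{1,t}\le n$ when the first $n$ rewards of arm $1$ are $x\in(0,\infty)^n$. Later rewards of arm $1$ do not affect this event. Extend $\varphi_{r,a}$ by $0$ to $\R^n$.

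Suppose that arm $1$ has law $Q\in\cC_+$. Efficiency and the positivity of $J$ give $\E[t-T_{1,t}]=O(\ln t)$. Since $an\ge r$, Markov's inequality yields
\begin{equation}
\max_{a\in\mathcal R_r}e^{an}\,\E_Q[\varphi_{r,a}]\to0\qquad(r\to\infty).
\label{eq:size}
\end{equation}

Suppose next that arm $1$ has a law $P\in\cC$ of mean less than $1$. We show that $T_{1,t}/\ln t\to1/J(P)$ in probability as $t\to\infty$. If $J(P)=\infty$, this follows from efficiency. Otherwise we use the argument of \cite{LR}. Take $\varepsilon\in(0,1/2)$, $u=\lfloor(1-2\varepsilon)\ln t/J(P)\rfloor$, and $Q\in\cC_+$ with $(1-2\varepsilon)\KL(P,Q)<(1-\varepsilon)J(P)$. By the law of large numbers, the likelihood ratio $dP^{\otimes u}/dQ^{\otimes u}$ of the first $u$ rewards is at most $t^{1-\varepsilon}$ with $P$-probability tending to one. Hence
\[
\P_P(T_{1,t}\le u)\le o(1)+t^{1-\varepsilon}\,\P_Q(T_{1,t}\le u)\to0.
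\]
The negative part of $T_{1,t}/\ln t-1/J(P)$ is bounded, so it tends to zero in mean. By efficiency, the positive part does too. This proves the convergence in probability. It follows that, for each positive rational $a<J(P)$,
\begin{equation}
\E_P[\varphi_{r,a}]\to1\qquad(r\to\infty).
\label{eq:power}
\end{equation}

It remains to smooth these functions. Let $\nu$ be the standard normal law and $\varepsilon_r=e^{-2r^3}$. Lipschitz functions are dense in $L^1(\nu^{\otimes n})$. So there is a Lipschitz $\widetilde\varphi_{r,a}:\R^n\to[0,1]$ such that $\mathcal B=\{|\widetilde\varphi_{r,a}-\varphi_{r,a}|>\varepsilon_r\}$ satisfies $\nu^{\otimes n}(\mathcal B)\le e^{-1/\varepsilon_r}$. Every $Q\in\cC$ has $\KL(Q,\nu)<\infty$, by the entropy and moment assumptions. The data processing inequality gives
\[
Q^{\otimes n}(\mathcal B)\le\varepsilon_r\left(n\,\KL(Q,\nu)+\ln2\right).
\]
As $an\le r^3$, both \eqref{eq:size} and \eqref{eq:power} hold for $\widetilde\varphi_{r,a}$. Define
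\[
\psi_r=\max_{a\in\mathcal R_r}a\,\widetilde\varphi_{r,a}-\frac{\ln(1+r^2)}{n}.
\]
By convexity, $e^{c\varphi}\le1+e^c\varphi$ for $\varphi\in[0,1]$. Thus, for $Q\in\cC_+$ and large $r$,
\[
(1+r^2)\,\E_Q[e^{n\psi_r}]\le1+\sum_{a\in\mathcal R_r}e^{an}\,\E_Q[\widetilde\varphi_{r,a}]\le1+r^2.
\]
This is (i), and (ii) follows from \eqref{eq:power}.

\subsection{Proof of Lemma~\ref{lem:rank}}
\label{app:rank}

Markov's inequality, applied to $|\ln X_{k,1}|$ and to $S_k(t_{s+1})$, shows that \eqref{eq:E1} fails with probability $O(t_{s+1}^{-3})$. By (L2), \eqref{eq:E2} fails with probability $O(\sum_{n\ge N_s}n^{-p/6})$ for every $p>6$. Since $N_s=t_{s+1}^{1/8+o(1)}$, this is also $O(t_{s+1}^{-3})$.

On $E_s$, the ratio of any two sample means during stage $s$ is at most $t_{s+1}\exp(2t_{s+1}^3)$. For $t$ in stage $s$, let $\omega_t$ be twice this number, times the ratio of the largest to the smallest of the finitely many weights $w_{k,t}(n)$. Before $t_{s_0}$, let $\omega_t=1$. Set
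\[
M_{k,t}(n)=c_t\,w_{k,t}(n)\,\omega_t^{\,a_{k,t}(n)}.
\]
On $E_s$, a higher rank gives a larger index, and arms of equal rank are compared as in the ranked rule. The constants $c_t>0$ do not affect the decisions. We choose them recursively so that every factor at time $t$ exceeds $1$ and exceeds every factor at time $t-1$.

\subsection{Proof of Lemma~\ref{lem:step}}
\label{app:step}

Fix a third arm $j\notin\{\ell,k\}$, and put $\Gamma=4mN_s$. Apart from pulls of the leader, an execution will play $k$ once, then $j$ once, then $k$ an odd number $b$ of times, then $j$ once. The odd count of $j$ is what distinguishes a run in the middle of an execution from a run at rest.

\emph{The gates.} The sequence is a concatenation of routines. There is one routine for each even $n_0<N_s$ and each even $d_0\in[0,\Gamma)$ such that $q=(d_0/2)\bmod m$ is active. They are listed in order of nonincreasing $n_0$. For given $(n_0,d_0)$, define
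\begin{align*}
\mathsf g_i(z)&=(\ell,\ k,\ \{n_0+i-1\},\ d_0+i+\Gamma\mathbb Z,\ z)&&\text{for }i\ge2,\\
\mathsf g'_i&=(\ell,\ j,\ \N,\ d_0+i+\Gamma\mathbb Z,\ -\infty)&&\text{for odd }i.
\end{align*}
None of these gates can fire at rest. Indeed, $\mathsf g_i(z)$ requires $T_k$ and $D$ to have opposite parities, and $\mathsf g'_i$ requires $D$ to be odd.

The routine consists of the \emph{launch gate} $(\ell,k,\{n_0\},d_0+\Gamma\mathbb Z,-\infty)$, then $\mathsf g'_1$, then a sequence $\mathrm{Scan}()$ defined recursively. Let $L$, $e$ and $G$ be the parameters attached to $q$. Put $G_0=\lceil t_s^{1/4}\rceil$, $G_1=\dots=G_L=G$, and $v_i=\delta(u_0+\dots+u_i)$, with $v_{-1}=0$.
\begin{itemize}
\item For $0\le i\le L$, the sequence $\mathrm{Scan}(u_0,\dots,u_{i-1})$ goes through $u_i=G_i,G_i-1,\dots,-G_i$. For each value, it lists the gate $\mathsf g_{i+2}(v_i)$ followed by $\mathrm{Scan}(u_0,\dots,u_i)$. For the last value, the threshold $v_i$ of this gate is replaced by $-\infty$.
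\item For a complete list $(u_0,\dots,u_L)$, let $y=\text{overflow}$ if $|u_i|=G_i$ for some $i$, and $y=(\delta u_1,\dots,\delta u_L)$ otherwise. Let $b$ be the integer in $[L+e+1,\,L+e+2m]$ with $2q+b+3\equiv2f_q(y)\pmod{2m}$; it is odd. Then $\mathrm{Scan}(u_0,\dots,u_L)$ lists the gates $\mathsf g_i(-\infty)$ for $L+3\le i\le b+1$ in increasing order, followed by $\mathsf g'_{b+2}$.
\end{itemize}
For large $s_0$ we have $b+3<\Gamma$. Since $(2G+1)^L=\exp(O(s^{7/2}))=t_s^{o(1)}$, the number of gates is
\[
O\left(N_s\,\Gamma\cdot G_0\,t_s^{o(1)}\cdot\Gamma\right)=t_s^{5/8+o(1)}\le t_s^{3/4}.
\]

\emph{Proof of (i).} As long as the run is at rest, only a launch gate can fire. One does so if and only if $q$ is active and $T_k<N_s$, namely the one with $n_0=T_k$ and $d_0\equiv D\pmod\Gamma$.

Call \emph{progress} the number of non-leader pulls since the start of the step. Then $D$ is congruent to $d_0$ plus the progress, modulo $\Gamma$. So a gate of this routine with subscript $i$ can fire only when the progress is $i$. After the launch, $\mathsf g'_1$ fires, and the run enters $\mathrm{Scan}()$ with progress $2$. Until $j$ is played again, progress $i$ means $T_k=n_0+i-1$.

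Suppose that the run enters $\mathrm{Scan}(u_0,\dots,u_{i-1})$ with progress $i+2$, where $i\le L$. All gates in the sequences $\mathrm{Scan}(u_0,\dots,u_i)$ have subscripts at least $i+3$. So nothing fires until one of the gates $\mathsf g_{i+2}$ does, and one of them must, because the last has threshold $-\infty$. The run then enters the corresponding $\mathrm{Scan}(u_0,\dots,u_i)$ with progress $i+3$. By induction it enters the sequence of one complete list with progress $L+3$, and all gates of that sequence fire.

At this point $k$ has been played $b+1$ times and $j$ twice. All non-leader counts are even again, and $D$ has increased by $b+3$. The run is thus at rest in state $f_q(y)$. No later launch gate fires, because $T_k>n_0$ and the routines are listed in order of nonincreasing $n_0$. This proves (i).

\emph{Proof of (ii).} Put $\sigma_i=S_k(n_0+1+i)/\mu_\ell$ for $0\le i\le L$, and $x_i=\sigma_i-\sigma_{i-1}$ for $i\ge1$. The count $n_0$ is known when the step starts and these rewards have not yet been drawn, so they have the stated conditional law.

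Assume $E_s$, with $s$ large. Since $n_0+1+L\le2N_s$, inequality \eqref{eq:E2} gives $\sigma_i=O(N_s)$. Whenever $T_k=n_0+1+i$, it also gives
\[
|Z-\sigma_i|=O(N_st_s^{-1/3})\le\delta.
\]
Let $(u_0,\dots,u_L)$ be the list selected by the run. If $u_i>-G_i$, a gate fired with threshold $v_i$, so $\sigma_i\ge v_i-\delta$. If $u_i<G_i$, a gate failed to fire with threshold $v_i+\delta$, so $\sigma_i\le v_i+2\delta$.

Without overflow we get $|\sigma_i-v_i|\le2\delta$ for all $i$, hence $|y_i-x_i|\le4\delta$. Otherwise, let $i$ be the first index with $|u_i|=G_i$. The same inequalities give $|\sigma_i-v_{i-1}|\ge(G_i-2)\delta$. This excludes $i=0$, because $\sigma_0=o(G_0\delta)$. So $i\ge1$, and $|x_i|\ge(G-4)\delta$.

\subsection{Proof of Lemma~\ref{lem:anom}}
\label{app:anom}

On $E_s$ and without overflow, the score of a reading differs from the score of its block by at most $4\delta\ln s\le1/r$. We include each anomaly, intersected with $E_s$, in an event that concerns the blocks. We then bound the probability of that event without conditioning on $E_s$.

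\emph{Clearing a better arm.} Let $\mu_k>\mu_\ell$, so that the law of $X_{k,1}/\mu_\ell$ is in $\cC_+$. If $k$ is cleared at rate $g$ on $E_s$, the block of the test has score at least $g$. The sum of $n_r\psi_r$ over its groups is then at least $Lg\ge h_s$. The value $g$ is known before the test. By Lemma~\ref{lem:score}(i) and Markov's inequality, this has probability at most $e^{-h_s}$.

\emph{The audit.} Let $\mu_k\ne\mu_\ell$. Call a block of the audit \emph{atypical} if some $|x_i|\ge(G-4)\delta$, or if its clipped average differs from $\mu_k/\mu_\ell$ by more than $|\mu_k/\mu_\ell-1|/2$. On $E_s$ and for large $s$, a block that is not atypical increases the counter if and only if $\mu_k>\mu_\ell$.

Here $G\ge\exp(s^{3/2})$, and the clipped mean tends to $\mu_k/\mu_\ell$. By the inequalities of Markov and Hoeffding, given the past, a block is atypical with probability at most
\[
O\left(s^3e^{-s^{3/2}}\right)+2e^{-cs^2/\ln^2s}\le e^{-s^{4/3}},
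\]
where $c>0$ depends on the problem. So the probability that at least $A/2$ audit steps are executed with an atypical block is at most $2^A\exp(-s^{4/3}A/2)$. This is at most $t_{s+1}^{-3}$ for large $s$, because $4/3+11/4>4$.

Part (ii) follows at once. For part (i), suppose that $k$ is junior at time $5t_s$. Then it was junior throughout Phase 2 and was not promoted. So either it was cleared, or all its audit steps were executed and at least $A/2$ of them left the counter unchanged. The two bounds above give (i).

\emph{Clearing a worse arm.} Under the assumptions of (iii), arm $k$ is played only $O(s^4)$ times in the stage up to the end of its test, so it is junior until then. Let $\bar\psi=\E_{P_k}[\psi_r]$. By Lemma~\ref{lem:score}(ii), $\bar\psi-8/r\ge\kappa$ for large $s$.

The blocks of the pilot and of the test each contain at least $h_s/\ln^2s$ groups, and both steps have $G\ge\exp(s^{1/4})$. We apply the inequalities of Hoeffding and Markov to each block. Outside an event of probability at most $s^{-7}$, each of these steps, if executed, has a block whose score is within $1/r$ of $\bar\psi$ and whose entries satisfy $|x_i|<(G-4)\delta$.

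On $E_s$ there is then no overflow, and the scores of the readings are within $2/r$ of $\bar\psi$. The pilot selects $g\in[\bar\psi-8/r,\ \bar\psi-3/r]$. The test is executed and reads a score of at least $\bar\psi-2/r\ge g+1/r$. So $k$ is cleared at a rate $g\ge\kappa$.

\subsection{Proof of Theorem~\ref{thm:add}}
\label{app:add}

Positivity and the multiplicative form enter the proof of Theorem~\ref{thm:main} in four places, which we change as follows.
\begin{enumerate}
\item Rewards are normalized as $X-\mu_\ell$ instead of $X/\mu_\ell$. The reference mean $1$ becomes $0$ in Lemma~\ref{lem:score}, in the audit and in Appendix~\ref{app:anom}. The functions $\varphi_{r,a}$ are defined directly on $\R^n$.
\item Condition \eqref{eq:E1} is replaced by $\sum_{i\le t_{s+1}}|X_{k,i}|\le\exp(t_{s+1}^3)$ and $\sum_{i\le2N_s}|X_{k,i}|\le t_s^{1/5}$. Markov's inequality with a high moment again gives $\P(E_s^c)=O(t_{s+1}^{-3})$.
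\item Weights are real numbers added to the sample mean, with default value $0$. In Lemma~\ref{lem:rank} we take $b_{k,t}(n)=c_t+w_{k,t}(n)+\omega_ta_{k,t}(n)$, where $\omega_t$ exceeds $2\exp(t_{s+1}^3)$ plus the range of the weights at time $t$.
\item In a gate, the cases $z>0$ and $z\le0$ become $z>-\infty$ and $z=-\infty$, and the weight $n/z$ becomes $-z/n$. The firing rule then holds with $Z=S_k(T_k)-T_k\oX_\ell(T_\ell)$. In Appendix~\ref{app:step} we put $\sigma_i=S_k(n)-n\mu_\ell$ with $n=n_0+1+i$. On $E_s$ we have $|\sigma_0|=O(t_s^{1/5})=o(G_0\delta)$ and $|Z-\sigma_i|\le2N_st_s^{-1/3}\le\delta$. These are the two estimates used there.
\end{enumerate}
The rest of the proof is unchanged.

For the Gaussian class, $\overline{\cC}_+$ consists of Gaussian laws with nonnegative mean and of laws carried by at most two points. Minimizing the Gaussian divergence over the mean and the variance gives
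\[
\uJ(P_k)=J(P_k)=\tfrac12\ln\left(1+(\mu^*-\mu_k)^2/\sigma_k^2\right).
\]
Part (a) and the lower bound of \cite{BK} give the stated limit.

\end{document}
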